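# How Large Is a Realizable Policy Class? A Temperature Threshold in Bilevel Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In bilevel reinforcement learning (RL), one policy class must serve every reward that the outer level proposes. Such a class is called realizable if it contains the Boltzmann policy of each of its members under each reward. We determine how large a realizable class has to be. The answer is governed by $\kappa=\Delta/((1-\gamma)\tau)$, where $\Delta$ is the spread of the rewards, $\gamma$ the discount factor and $\tau$ the temperature. When $\kappa$ is below an absolute constant, every MDP with a $d$-parameter reward family has a realizable class of metric entropy $O(d\log^2(1/\epsilon)/\log(1/\kappa))$, whatever its state space, and this order is optimal. When $\kappa$ is above an absolute constant, two rewards on $S$ states can force $2^{\Omega(S)}$ well-separated policies. This holds even if realizability is required only approximately and on average over states. In contrast, approximately Bellman-complete value classes of size independent of $S$ exist at every temperature.

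## 1 Introduction

Many analyses of policy optimization assume that the policy class is closed under policy improvement [Scherrer and Geist, 2014; Bhandari and Russo, 2024]. Saxena et al. [2026] bring an entropy-regularized version of this condition to bilevel RL. Their Approximate Hypergradient Optimization (AHO) algorithm has error terms $\epsilon_{kl}$ and $\epsilon_{fd}$, and they offer realizability as the condition that removes both.

**Definition 1.1 (Informal).** A policy class is realizable if one step of soft policy iteration, under any reward available to the outer level, stays in the class.

The standard examples are tabular or rely on special dynamics, such as linear or linear-quadratic structure. We ask whether small realizable classes exist without such structure.

With one reward the question is trivial, because the optimal policy alone forms a realizable class. In bilevel RL the reward moves while the class stays fixed. The class must then contain the outcome of soft policy iteration along every *sequence* of rewards. Its size is therefore the amount of information that policy iteration can retain about past rewards. We show that this memory fades geometrically at high temperature, and that at low temperature it can hold a constant number of bits per state indefinitely. Our contributions are as follows (see Table 1).

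1. **Small classes at high temperature.** For $\kappa\le 1/500$ we construct realizable classes whose size does not depend on the state space, the action space or the dynamics (Theorems 3.1 and 4.1).
2. **A matching lower bound.** The resulting entropy bound is optimal, including its leading constant as $\kappa\to0$. Moreover, in almost every two-action MDP on $S$ states, exact realizability for a segment of rewards needs at least $S-2$ parameters (Theorem 4.2).
3. **Tabular size at low temperature.** For $\kappa$ above an absolute constant, two rewards can force $2^{\Omega(S)}$ policies, even when the allowed error is a constant fraction of the trivial error (Theorem 4.3). The threshold temperature is thus $\Theta(\Delta/(1-\gamma))$.
4. **A separation from Bellman completeness.** On the same instances, a number of value functions independent of $S$ is approximately closed under the Bellman operators (Proposition 3.2 and Remark 4.5).

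**Table 1: Size of classes closed under a family of rewards.** Lower bounds are for $\gamma\ge1/2$.

| Setting | Closure required | Worst-case size |
|---|---|---|
| Two rewards, any $\kappa$ | Bellman operator, error $\gamma^k\Delta$ | at most $2^k$ functions |
| Two rewards, $\kappa\le1/500$ | Boltzmann map, uniform error $\epsilon$ | at most $\epsilon^{-1/3}$ policies |
| $d$ parameters, $\kappa\le1/500$ | Boltzmann map, exact | entropy $\Theta\big(d\log^2(1/\epsilon)/\log(1/\kappa)\big)$ |
| Two rewards, two actions, $\kappa\ge C_\star$ | Boltzmann map, average error $c_\star\kappa$ | $2^{\Theta(S)}$ policies |

Appendix A discusses earlier work and the sources of our tools.

## 2 Problem Formulation

**Markov Decision Process (MDP).** Let $\mathcal S$ and $\mathcal A$ be measurable spaces, $P$ a transition kernel, $\gamma\in(0,1)$ and $\tau>0$. Let $\nu$ be a reference probability measure on $\mathcal A$, uniform when $\mathcal A$ is finite. A policy is a density $\pi(a|s)$ with respect to $\nu$ whose logarithm is bounded. Rewards and all other functions are bounded and measurable. We write

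$$(Pv)(s,a)=\mathbb E[v(s')\mid s,a],\qquad (\pi f)(s)=\int f(s,a)\pi(a|s)\,\nu(da),\qquad P_\pi=\pi P,\qquad G^\pi=\sum_{t\ge0}\gamma^tP_\pi^t .$$

The quantities $\mathrm{Var}_\pi$, $\mathrm{Cov}_\pi$ and $\mathrm{KL}(\pi\|\pi')$ are taken over actions, so they are functions of the state. For a reward $r$, the value functions and the Boltzmann map are

$$V_r^\pi=G^\pi\pi(r-\tau\log\pi),\qquad Q_r^\pi=r+\gamma PV_r^\pi,\qquad B_r\pi\propto\exp(Q_r^\pi/\tau).$$

The soft Bellman operator $T_rv=\tau\log\int e^{(r+\gamma Pv)/\tau}d\nu$ is a $\gamma$-contraction in the supremum norm. Its fixed point $V_r^*$ is the value of the optimal policy $\pi_r^*$, and $B_r\pi_r^*=\pi_r^*$.

**Reward family.** The outer level chooses $x\in\mathcal X\subseteq[0,1]^d$, and $\|r_x-r_{x'}\|_\infty\le\Delta\|x-x'\|_\infty$. The case of two rewards is $\mathcal X=\{0,1\}$. We abbreviate the subscript $r_x$ to $x$ and set

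$$\kappa=\frac{\Delta}{(1-\gamma)\tau}.$$

**Realizability.** Let $\rho(\pi,\pi')=\|\log\pi-\log\pi'\|_\infty$. Let $\mathcal N(\Pi,\epsilon)$ be the least number of $\rho$-balls of radius $\epsilon$ that cover $\Pi$. A parameterization is called Lipschitz if it is Lipschitz for $\rho$, as in Assumption 4.1 of Saxena et al. [2026].

**Definition 2.1.** A nonempty class $\Pi$ has one of the following properties if, for every $\pi\in\Pi$ and $x\in\mathcal X$, some $\pi'\in\Pi$ satisfies the corresponding condition.

1. *Realizable:* $\pi'=B_x\pi$.
2. *$\epsilon$-realizable:* $\rho(\pi',B_x\pi)\le\epsilon$.
3. *$\epsilon$-realizable on average*, when $|\mathcal S|=S<\infty$: $\frac1S\sum_s\mathrm{KL}(\pi'\|B_x\pi)(s)\le\epsilon$.

Each property implies the next. The first is Definition 2.1 of Saxena et al. [2026], imposed for all $x\in\mathcal X$.

## 3 Proposed Approach

We index policies by the rewards that produced them, and then measure how much the older rewards matter.

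### 3.1 History Classes

Fix $x_0\in\mathcal X$ and define

$$\Pi_k=\{B_{x_1}B_{x_2}\cdots B_{x_k}\pi^*_{x_0}:x_1,\dots,x_k\in\mathcal X\},\qquad \Pi_\infty=\bigcup_{k\ge0}\Pi_k .$$

These classes are nested, since one may take $x_k=x_0$. The class $\Pi_k$ has $kd$ parameters, and $\Pi_\infty$ is realizable.

**Theorem 3.1 (Fading memory).** *Let $0<\kappa\le1/500$. Let $r_0,\dots,r_n$ and $\tilde r_0,\dots,\tilde r_n$ be reward sequences with $r_0=\tilde r_0$. Suppose consecutive rewards in each sequence differ by at most $\kappa\tau(1-\gamma)$ in supremum norm. Then*

$$\rho\big(B_{r_n}\cdots B_{r_1}\pi^*_{r_0},\;B_{\tilde r_n}\cdots B_{\tilde r_1}\pi^*_{r_0}\big)\le\frac{2}{\tau(1-\gamma)}\sum_{k=1}^n(50\kappa)^{n-k}\|r_k-\tilde r_k\|_\infty .$$

The proof is in Appendix B. Only consecutive rewards need to be close. The theorem therefore also covers methods that make one soft policy iteration step per reward update, such as that of Zeng et al. [2022], when they use exact evaluation, start at $\pi^*_{r_0}$ and take small reward steps.

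### 3.2 Comparison with Bellman Completeness

For value functions, the same construction works at every temperature.

**Proposition 3.2.** *Let $\mathcal V_k=\{T_{x_1}\cdots T_{x_k}V^*_{x_0}:x_1,\dots,x_k\in\mathcal X\}$ with $k\ge1$. For all $v\in\mathcal V_k$ and $x\in\mathcal X$, the function $T_xv$ is within $\gamma^k\Delta$ of $\mathcal V_k$.*

*Proof.* In $T_xT_{x_1}\cdots T_{x_k}V^*_{x_0}$, replace $x_k$ by $x_0$. The result lies in $\mathcal V_k$. The replacement causes a change of at most $\Delta$, which then passes through $k$ contractions. ∎

## 4 Theoretical Analysis

We first state the three main results and then sketch the proof of the last.

**Theorem 4.1 (High temperature).** *Consider any MDP and reward family with $\kappa\le1/500$.*

1. *The class $\Pi_k$ is $(50\kappa)^{k+1}$-realizable and is Lipschitz in its $kd$ parameters. For two rewards and $\epsilon\in(0,1)$, some $\epsilon$-realizable class has at most $\epsilon^{-1/3}$ members.*
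2. *As $\epsilon\to0$, uniformly over MDPs, the realizable class $\Pi_\infty$ satisfies*

$$\log\mathcal N(\Pi_\infty,\epsilon)\le(1+o(1))\frac{d\log^2(1/\epsilon)}{2\log(1/(50\kappa))}.$$

**Theorem 4.2 (Exact realizability).** *Fix $\gamma\ge1/2$ and $\tau>0$.*

1. *For every $\Delta>0$ and $d\ge1$, there is a countable two-action MDP, with rewards linear in $x\in[0,1]^d$, in which every realizable class satisfies*

$$\log\mathcal N(\Pi,\epsilon)\ge(1-o(1))\frac{d\log^2(1/\epsilon)}{2\log(160/\min\{\kappa,1\})}.$$

*In this MDP, no realizable class has a locally Lipschitz parameterization with finitely many parameters.*

2. *Let $S\ge3$. For Lebesgue-almost every $(P,r_0,r_1)$ on $S$ states and two actions, every locally Lipschitz class that is realizable for $\{(1-x)r_0+xr_1:x\in[0,1]\}$ has at least $S-2$ parameters.*

The tabular class has $S$ parameters, so exact realizability generically saves at most two of them. Theorem 4.1 shows that at high temperature a small error removes this obstruction. At low temperature even a large error does not.

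A *terminal state* is an absorbing state with action-independent reward at which no decision is made. Formally, all policies are uniform there.

**Theorem 4.3 (Low temperature).** *There are absolute constants $c_\star,C_\star>0$ with the following property. Let $\gamma\ge1/2$, $\kappa\ge C_\star$ and $S\ge C_\star$. Then there is a two-action MDP with $S$ states, three of them terminal, and two rewards with $\|r_0-r_1\|_\infty=\Delta$, such that:*

> *Every class that is $c_\star\kappa$-realizable on average contains at least $2^{c_\star S}$ policies whose pairwise state-averaged total variation distances are at least $c_\star$.*

*If $\Delta/\tau\ge C_\star$, this also holds when policies are unrestricted at the terminal states.*

**Remark 4.4 (Sharpness).** The error, the size and the temperature in Theorem 4.3 all have the best possible order.

- The class $\{\pi_0^*,\pi_1^*\}$ is always $2\kappa$-realizable. Indeed, $B_x\pi^*_{x'}\propto\pi_x^*\exp(-\gamma Pe/\tau)$, where $e=V_x^*-V_x^{\pi^*_{x'}}$ takes values in $[0,2\tau\kappa]$.
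- With two actions, at most $2^S$ nearly deterministic policies are always $1$-realizable on average. At each state, choose the action that $B_x\pi$ favors.
- For small $\kappa$, Theorem 4.1 rules out any dependence on $S$ at any fixed error.

We have not optimized the constants, and our $C_\star$ is very large.

**Remark 4.5 (Consequences).** Suppose a class as in Theorem 4.3 is $L$-Lipschitz on a subset of a ball of radius $R$ in $\mathbb R^p$. Comparing volumes gives

$$p\ge \frac{c_\star S}{\log_2(1+2LR/c_\star)}.$$

Next, $\tau\,\mathrm{KL}(\pi'\|B_x\pi)$ is exactly the one-step improvement lost by using $\pi'$ instead of $B_x\pi$. In units of value, Theorem 4.3 thus needs $2^{\Omega(S)}$ policies for an average error of $c_\star\Delta/(1-\gamma)$. Proposition 3.2 attains that error, uniformly over states, with a number of value functions that depends only on $\gamma$.

**Remark 4.6 (Scope).** These results concern existence, and the classes $\Pi_k$ depend on $P$. The lower bounds do not prevent AHO from converging. The $d$-parameter class $\{\pi_x^*\}$ already has $\epsilon_{kl}=\epsilon_{fd}=0$, because $B_x\pi_x^*=\pi_x^*$ for all $x$. They show that realizability can cost far more than the property it is used to guarantee.

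Theorems 4.1, 4.2 and 4.3 are proved in Appendices B, C and D. The idea for Theorem 4.3 is to read the action favored at a state as a bit. We build an MDP in which $u$ improvement steps under $r_0$, followed by one under $r_1$, apply a prescribed local Boolean map $F_u$ to these bits.

An approximately realizable class may corrupt a constant fraction of the states at each step, and it may choose the corruptions so as to erase information. We therefore let each $F_u$ perform a round of error correction for an expander code and then apply a symmetry of the code. A constant number of symmetries connects all $2^{\Omega(S)}$ codewords. The class must then contain a policy near each codeword.

## 5 Conclusion

The cost of closing a policy class under Boltzmann improvement for several rewards changes at $\tau\asymp\Delta/(1-\gamma)$. Above this scale, the worst-case metric entropy is of order $d\log^2(1/\epsilon)/\log(1/\kappa)$ on arbitrary spaces. Below it, two rewards can force tabular size, even for coarse closure on average. The exact critical constant remains open, as does the corresponding question for damped improvement steps.

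## A Related Work

### A.1 Closure Assumptions

Bhandari and Russo [2024] use closure under improvement to exclude suboptimal stationary points, and they verify it in structured control problems. Chen et al. [2026] derive a non-uniform Polyak–Łojasiewicz inequality from linear realizability of soft $Q$-functions, which makes the log-linear class closed. In bilevel RL, Gaur et al. [2026] assume that one finite-dimensional space contains the $Q$-functions of all rewards and admissible actors. These works draw consequences from such assumptions. We know of no earlier bounds on the smallest closed class for a reward family in a general MDP.

The closest separation we know is due to Viano et al. [2026]. In imitation learning, they give a family of experts whose values lie in a small class although their policies require an exponentially large one. Theorem 4.3 has one MDP and only two optimal policies, so its lower bound comes entirely from closure.

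### A.2 Policy Iteration and Reliable Memories

Cen et al. [2022] and Liu et al. [2024] prove local quadratic convergence of soft policy iteration for a fixed reward, with constants that depend on the horizon. Locating our threshold requires estimates without that dependence, and for changing rewards. We obtain them with discrete analogues of BMO energy and change-of-measure inequalities [Kazamaki, 1994; Tevzadze, 2008]. Entropy of order $\log^2(1/\epsilon)$ is classical for linear systems with exponentially fading memory [Zames, 1979].

Fearnley and Savani [2015] simulate circuits by exact policy iteration with a single-switch rule and one reward. Our simulation is driven by switching rewards, works at a fixed discount factor and tolerates adversarial errors. Storage by repeated decoding goes back to Taylor [1968]. We use the expander codes of Sipser and Spielman [1996] with the decoder of Zémor [2001], placed on Cayley graphs as in Kaufman and Wigderson [2010]. Including all certificates of a Boolean function is the idea behind hazard-free circuits [Huffman, 1957].

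## B Proofs of Theorems 3.1 and 4.1

In all proofs we divide the rewards by $\tau$. Thus $\tau=1$ and $\kappa=\Delta/(1-\gamma)$.

### B.1 Lemmas for the Proof of Theorem 3.1

For a state function $u$ and a state-action function $f$, define the norm and seminorm

$$\|u\|_\pi=\big\|G^\pi|u-\gamma P_\pi u|\big\|_\infty,\qquad [f]_\pi=\|G^\pi\mathrm{Var}_\pi f\|_\infty^{1/2}.$$

We have $\|u\|_\infty\le\|u\|_\pi$, with equality when $u=G^\pi h$ for some $h\ge0$. Also $[f]_\pi\le\|f\|_\infty/(1-\gamma)$, and Cauchy–Schwarz gives

$$\|G^\pi\mathrm{Cov}_\pi(f,f')\|_\pi\le[f]_\pi[f']_\pi. \tag{1}$$

**Lemma B.1.** *We have $[\gamma Pu]_\pi\le\sqrt2\,\|u\|_\pi$.*

*Proof.* Put $h=u-\gamma P_\pi u$. By Jensen's inequality and $\gamma^2\le\gamma$,

$$\mathrm{Var}_\pi(\gamma Pu)\le\gamma P_\pi u^2-(u-h)^2\le-(u^2-\gamma P_\pi u^2)+2\|u\|_\infty|h|.$$

Applying $G^\pi$ gives $G^\pi\mathrm{Var}_\pi(\gamma Pu)\le-u^2+2\|u\|_\pi^2$. ∎

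**Lemma B.2.** *If $\|G^{\pi'}\mathrm{KL}(\pi\|\pi')\|_\infty\le1/150$, then $\|u\|_{\pi'}\le4\|u\|_\pi$ for every $u$.*

*Proof.* First let $u=G^\pi h$ with $h\ge0$. Put $M=\|u\|_\infty$ and $X=\|u\|_{\pi'}$, so that $M\le X<\infty$. Then

$$u-\gamma P_{\pi'}u=h+\xi,\qquad \xi=(\pi-\pi')(\gamma Pu).$$

Let $H^2=\int(\sqrt\pi-\sqrt{\pi'})^2d\nu$, which is at most $\mathrm{KL}(\pi\|\pi')$. Write

$$\pi-\pi'=2\sqrt{\pi'}(\sqrt\pi-\sqrt{\pi'})+(\sqrt\pi-\sqrt{\pi'})^2 .$$

Centering $\gamma Pu\in[0,M]$ at its $\pi'$-mean yields $|\xi|\le2H\sqrt{\mathrm{Var}_{\pi'}(\gamma Pu)}+MH^2$. By Cauchy–Schwarz and Lemma B.1,

$$\|G^{\pi'}|\xi|\|_\infty\le\big(2\sqrt{2/150}+1/150\big)X\le X/4 .$$

Hence $G^{\pi'}h=u-G^{\pi'}\xi\le M+X/4$. It follows that $X\le M+X/2$, so $X\le2M$.

For general $u$, apply this bound to the positive and negative parts of $h=u-\gamma P_\pi u$. Each has $M\le\|u\|_\pi$. ∎

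**Lemma B.3.** *Let $\pi'=B_r\pi$ and $e=V_r^*-V_r^\pi$. Then*

$$V_r^{\pi'}-V_r^\pi=G^{\pi'}\mathrm{KL}(\pi\|\pi'),\qquad V_r^*-V_r^{\pi'}=G^{\pi'}\mathrm{KL}(\pi'\|\pi_r^*), \tag{2}$$

*and $T_rV_r^\pi\le V_r^{\pi'}\le V_r^*$. If $\|e\|_\infty\le1$, then $\|V_r^*-V_r^{\pi'}\|_\infty\le2\|e\|_\infty^2$.*

*Proof.* For a function $v$, let $\pi_v\propto\exp(r+\gamma Pv)$. Every policy $\mu$ satisfies $\mu(r+\gamma Pv-\log\mu)=T_rv-\mathrm{KL}(\mu\|\pi_v)$. Hence

$$V_r^\mu-v=G^\mu\big[T_rv-v-\mathrm{KL}(\mu\|\pi_v)\big].$$

The choice $(\mu,v)=(\pi,V_r^\pi)$ gives $T_rV_r^\pi-V_r^\pi=\mathrm{KL}(\pi\|\pi')$. The choices $(\pi',V_r^\pi)$ and $(\pi',V_r^*)$ then give (2). The two inequalities follow because $G^{\pi'}h\ge h$ for $h\ge0$.

Adding the identities in (2) shows that $e$ is $G^{\pi'}$ applied to a nonnegative function. Therefore $\|e\|_{\pi'}=\|e\|_\infty$.

Now $\pi_r^*\propto\pi'\exp(y)$, where $y=\gamma Pe-\gamma P_{\pi'}e$ has $\pi'$-mean zero. If $\|e\|_\infty\le1$, then $|y|\le1$ and $\exp(y)\le1+y+y^2$. So

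$$\mathrm{KL}(\pi'\|\pi_r^*)=\log\pi'(\exp y)\le\mathrm{Var}_{\pi'}(\gamma Pe).$$

Apply $G^{\pi'}$ and Lemma B.1. ∎

### B.2 Proof of Theorem 3.1

Interpolate linearly between the two reward sequences. Every interpolated sequence obeys the same bound on consecutive differences. Denote it again by $(r_k)$, and use a dot for the derivative in the interpolation parameter. Define

$$\pi_0=\pi^*_{r_0},\qquad \pi_{k+1}=B_{r_k}\pi_k,\qquad v_k=V^{\pi_k}_{r_k},\qquad Q_k=r_k+\gamma Pv_k,\qquad e_k=V^*_{r_k}-v_k .$$

Since $\pi_1=\pi_0$, the policy in the theorem is $\pi_{n+1}$. The functions $\log\pi_k$, $v_k$ and $Q_k$ are differentiable in supremum norm, being built from exponentials, normalizations and the inverses $(I-\gamma P_\pi)^{-1}$.

**Bounds along the sequence.** Passing from $r_k$ to $r_{k+1}$ changes the value of any policy, and the optimal value, by at most $\kappa$. Since $e_0=0$, Lemma B.3 gives by induction

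$$\|e_{k+1}\|_\infty\le2\|e_k\|_\infty^2+2\kappa\le3\kappa .$$

By (2), for $k\ge1$,

$$\|G^{\pi_k}\mathrm{KL}(\pi_{k-1}\|\pi_k)\|_\infty\le\|e_{k-1}\|_\infty\le3\kappa<1/150. \tag{3}$$

Also by (2),

$$v_k-v_{k-1}=G^{\pi_k}\big[\pi_k(r_k-r_{k-1})+\mathrm{KL}(\pi_{k-1}\|\pi_k)\big].$$

Thus $\|v_k-v_{k-1}\|_{\pi_k}\le4\kappa$, and Lemma B.1 gives

$$[Q_k-Q_{k-1}]_{\pi_k}\le(1+4\sqrt2)\kappa\le7\kappa. \tag{4}$$

**The derivative.** Differentiate $v_k=\pi_k(Q_k-\log\pi_k)$. Since $\log\pi_k-Q_{k-1}$ depends only on the state,

$$\dot v_k=G^{\pi_k}\pi_k\dot r_k+G^{\pi_k}\mathrm{Cov}_{\pi_k}\big(\dot Q_{k-1},\,Q_k-Q_{k-1}\big). \tag{5}$$

The first term is a gradient shifted value function in the sense of Saxena et al. [2026]. The second carries the dependence on earlier rewards.

Let $b_k=\|\dot r_k\|_\infty/(1-\gamma)$ and $y_k=\max\{b_k,\|\dot v_k\|_{\pi_k}\}$, so $y_0=0$. By (3) and Lemmas B.1 and B.2,

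$$[\dot Q_{k-1}]_{\pi_k}\le b_{k-1}+4\sqrt2\,\|\dot v_{k-1}\|_{\pi_{k-1}}\le7y_{k-1}.$$

Combining this with (1), (4) and (5) gives $y_k\le b_k+49\kappa y_{k-1}$.

Finally, $\|\dot Q_n\|_\infty\le(1-\gamma)b_n+\gamma y_n\le y_n$. The derivative of $\log\pi_{n+1}$ is therefore bounded by $2y_n$. Unrolling the recursion and integrating over the interpolation parameter proves the theorem. ∎

### B.3 Proof of Theorem 4.1

Put $q=50\kappa\le1/10$. Theorem 3.1 gives

$$\rho\big(B_{x_1}\cdots B_{x_k}\pi^*_{x_0},\,B_{x_1'}\cdots B_{x_k'}\pi^*_{x_0}\big)\le\frac1{25}\sum_{j=1}^kq^j\|x_j-x_j'\|_\infty. \tag{6}$$

This is the Lipschitz property. For $\pi\in\Pi_k$, the policy $B_x\pi$ is given by a word of length $k+1$. Replacing its last letter by $x_0$ moves it into $\Pi_k$, at a cost of at most $q^{k+1}$.

Let $k\ge0$ be least with $q^{k+1}\le\epsilon$. Then $q^k>\epsilon$, so $10^k<1/\epsilon$ and $2^k\le\epsilon^{-1/3}$. This proves part 1.

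For part 2, take $\epsilon<q$ and the same $k$. By (6), replacing all letters after the $k$th by $x_0$ costs at most $\epsilon/2$. For $j\le k$, round $x_j$ to a net in $\mathcal X$ of radius $\epsilon/(kq^j)$ with at most $(2kq^j/\epsilon)^d$ points. The roundings cost at most $\epsilon/2$ in total. With $\ell=\log(1/\epsilon)$ and $L=\log(1/q)$,

$$\log\mathcal N(\Pi_\infty,\epsilon)\le d\sum_{j=1}^k(\ell-jL+\log2k)\le d\Big(\frac{\ell^2}{2L}+k\log2k\Big).$$

Since $k\le\ell/L$, the last term is of lower order. ∎

## C Proof of Theorem 4.2

### C.1 Lemma for the Proof of Theorem 4.2

Let $\lambda=\min\{\kappa,1\}/2$. The *chain MDP* has absorbing states $0$ and $\omega$, further states $1,2,\dots$, and rewards $r_x=x\Delta\mathbf 1_\omega$ for $x\in[0,1]$. At a state $j\ge1$:

- action 1 moves to $\omega$ with probability $\lambda/(\gamma\kappa)$;
- action 0 moves to $j-1$ with probability $1/(4\gamma)$;
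- all remaining probability goes to state $0$.

The *logit* of a policy at $j$ is $\log(\pi(1|j)/\pi(0|j))$. Let $\Omega_k\subset[0,1]^k$ be the box on which $x_t\in[0,1/8]$ for even $t$ and $x_t\in[7/8,1]$ for odd $t$.

**Lemma C.1.** *Let $\pi_0$ be uniform at $0$ and $\omega$. Consider the map sending $(x_1,\dots,x_k)\in\Omega_k$ to the logits of $B_{x_k}\cdots B_{x_1}\pi_0$ at states $1,\dots,k$. Its Jacobian is nonsingular, and its image has volume at least $\prod_{j=1}^k10(\lambda/80)^j$.*

*Proof.* Let $\pi_t=B_{x_t}\pi_{t-1}$. All these policies are uniform at $0$ and $\omega$. Write $z_j^t$ for the logit of $\pi_t$ at $j$, and $V_j^t=V^{\pi_{t-1}}_{x_t}(j)$. Then $V_0^t=0$ and

$$z_j^t=\lambda x_t-\tfrac14V_{j-1}^t,\qquad V_j^t=p\lambda x_t+\tfrac14(1-p)V_{j-1}^t-\psi(z),$$

where $z=z_j^{t-1}$, $p=1/(1+e^{-z})$, and $\psi(z)$ is the divergence of $(p,1-p)$ from uniform. Since $\psi'(z)=zp(1-p)$, we have $0\le\psi(z)\le z^2/8$.

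Induction on $j$ now shows that, for $t\ge j$, both $V_{j-1}^t$ and $z_j^t$ depend only on $x_{t-j+1},\dots,x_t$, and

$$|V_{j-1}^t|\le\lambda,\qquad |z_j^t|\le5\lambda/4 .$$

For $t\ge j+1$, the variable $x_{t-j}$ therefore affects $z_{j+1}^t$ only through $z_j^{t-1}$. Differentiating,

$$\frac{\partial z_{j+1}^t}{\partial x_{t-j}}=-\frac14\,p(1-p)\,(z_j^t-z_j^{t-1})\,\frac{\partial z_j^{t-1}}{\partial x_{t-j}} .$$

On $\Omega_k$ we have $p(1-p)\ge1/5$ and $|z_j^t-z_j^{t-1}|\ge3\lambda/4-\lambda/2=\lambda/4$. Starting from $z_1^t=\lambda x_t$, we obtain

$$|\partial z_j^k/\partial x_{k-j+1}|\ge80(\lambda/80)^j .$$

The map is triangular and strictly monotone in each diagonal variable, so it is injective. The volume bound follows by change of variables, since $\Omega_k$ has volume $8^{-k}$. ∎

### C.2 Proof of Theorem 4.2

**Part 1.** Take $d$ disjoint chain MDPs, one for each coordinate of $x$. A realizable class $\Pi$ contains a policy that is uniform at all absorbing states, namely any Boltzmann image of a member. By Lemma C.1, the logits of $\Pi$ at the first $k$ states of each chain cover a subset of $\mathbb R^{kd}$ of volume at least $\prod_{j\le k}(10(\lambda/80)^j)^d$.

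A $\rho$-ball of radius $\epsilon$ maps into a cube of side $4\epsilon$. With $\ell=\log(1/\epsilon)$ and $L=\log(80/\lambda)$, this gives

$$\log\mathcal N(\Pi,\epsilon)\ge d\sum_{j=1}^k(\ell-jL).$$

The choice $k=\lfloor\ell/L\rfloor$ proves the entropy bound. A locally Lipschitz image of a subset of $\mathbb R^p$ has zero volume in $\mathbb R^{kd}$ when $kd>p$. Since $k$ is arbitrary, no finite $p$ suffices.

**Part 2.** Let $k=S-2$, label the states $\omega,0,1,\dots,k$, and fix an interior point $\bar x$ of $\Omega_k$. For arbitrary data $(P,r_0,r_1)$ and initial policy $\pi$, let $\mathcal J(P,r_0,r_1,\pi)$ be the Jacobian determinant at $\bar x$ of the logit map in Lemma C.1.

The derivative of $v\mapsto v-T_{r_0}v$ has the form $I-\gamma P_\pi$ and is invertible. By the implicit function theorem, $\pi^*_{r_0}$ is real-analytic in $(P,r_0)$. Thus $\mathcal J(P,r_0,r_1,\pi^*_{r_0})$ is continuous on the convex set of all data and analytic on its interior. It is nonzero at the truncated chain MDP, so it is nonzero almost everywhere.

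Fix data for which it is nonzero. A realizable class contains the iterates $B_0^t\pi$ of any member $\pi$. These converge to $\pi^*_{r_0}$ by the inequalities in Lemma B.3. Hence $\mathcal J\ne0$ at some member of the class. By the inverse function theorem, the logits of the class at $1,\dots,k$ cover an open subset of $\mathbb R^k$. This requires at least $k$ parameters. ∎

## D Proof of Theorem 4.3

### D.1 Lemmas for the Proof of Theorem 4.3

**The code.** Consider maps $F_1,\dots,F_m:\{0,1\}^n\to\{0,1\}^n$ whose $i$th outputs depend only on coordinates in a set $N_i$. A *certificate for $(u,i)$ with value $a$* is an assignment $t$ of bits to a nonempty subset of $N_i$ such that $F_u(z)_i=a$ for every $z$ extending $t$. We write $|t|$ for the size of that subset.

**Lemma D.1.** *There are absolute constants $D,m,w\in\mathbb N$ and $\alpha>0$ with the following property. For every $n=D\cdot3^{8j}$ with $j\ge1$, there are such maps and a linear code $\mathcal K\subseteq\mathbb F_2^n$ satisfying:*

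1. *Each $|N_i|\le w$, and each coordinate lies in at most $w$ of the sets $N_i$.*
2. *Each $F_u$ permutes $\mathcal K$, and every codeword is obtained from $0$ by a composition of these maps.*
3. *If $z\in\mathcal K$, $|E|\le\alpha n$ and $u\le m$, then $z|_{N_i\setminus E}$ is a certificate for $(u,i)$ for all but at most $|E|/2$ indices $i$.*
4. *The code has dimension at least $n/2$ and minimum distance greater than $\alpha n$.*

*Proof.* We use two published facts.

First, $\Lambda=\ker(SL_3(\mathbb Z)\to SL_3(\mathbb Z/3))$ has Kazhdan's property (T). By Margulis's argument, the Cayley graphs of its finite quotients with respect to a fixed finite symmetric generating set have a uniform spectral gap [Lubotzky, 1994, Chapters 3–4]. Taking a fixed power of the lazy walk gives a generating list $g_1,\dots,g_D$ such that

$$f\mapsto\frac1D\sum_{l=1}^D f(\,\cdot\,g_l)$$

has $L^2$ norm at most $10^{-4}$ on the mean-zero functions of every finite quotient. By repeating the list we may take $D$ as large as we wish.

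Second, by the Gilbert–Varshamov bound, for large $D$ there is a linear code $\mathcal K_0\subseteq\mathbb F_2^D$ with dimension at least $3D/4$ and distance at least $D/50$.

*Construction.* Let $\Gamma$ be the image of $\Lambda$ in $SL_3(\mathbb Z/3^{j+1})$, which has order $3^{8j}$. Form a bipartite multigraph on two copies of $\Gamma$, with an edge $(h,l)$ from the left vertex $h$ to the right vertex $hg_l$. It has $n=D|\Gamma|$ edges. Let $\mathcal K$ consist of the binary edge labelings whose restriction to each vertex, ordered by $l$, lies in $\mathcal K_0$. There are at most $2|\Gamma|D/4$ linear constraints, so $\dim\mathcal K\ge n/2$.

*Symmetries.* Left translation by $\Gamma$ preserves $\mathcal K$. So $\mathcal K$ is a submodule of the free module $\mathbb F_2[\Gamma]^D$. Since $|\Gamma|$ is odd, Maschke's theorem makes it a direct summand. It is therefore generated as a module by $D$ elements $y_1,\dots,y_D$.

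Let $m=2D$, and let $A_1,\dots,A_m$ be the maps $z\mapsto g_l\cdot z$ and $z\mapsto z+y_l$. They are Hamming isometries preserving $\mathcal K$. Their compositions form a finite group, which contains $z\mapsto z+h\cdot y_l$ for all $h\in\Gamma$ and all $l$. This group is thus transitive on $\mathcal K$.

*Decoding.* Let $\mathrm{Dec}$ replace the labels at each left vertex by a nearest word of $\mathcal K_0$, and then do the same at each right vertex. Put $F_u=A_u\circ\mathrm{Dec}$. Part 2 follows because $\mathrm{Dec}$ fixes codewords.

The output of $\mathrm{Dec}$ on an edge reads the edges at the neighbors of its right endpoint. Each output reads at most $D^2$ inputs, and each input is read by at most $D^2$ outputs. Let $N_i$ be the union of the inputs read by the $i$th outputs of $F_1,\dots,F_m$. Then part 1 holds with $w=mD^2$.

*Errors.* Let $\alpha=1/20000$ and $|E|\le\alpha n$. Let $X$ be the set of left vertices with at least $D/100$ edges in $E$. Let $Y$ be the set of right vertices with at least $D/100$ edges to $X$. Then $|X|\le100|E|/D\le|\Gamma|/200$. The spectral bound, applied to the number of edges between $X$ and $Y$, gives

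$$\frac{|Y|}{100}\le\frac{|X||Y|}{|\Gamma|}+10^{-4}\sqrt{|X||Y|}.$$

Hence $|Y|\le4\cdot10^{-4}|X|$ and $D|Y|\le|E|/25$.

Take any word that agrees with $z\in\mathcal K$ outside $E$. The first decoding stage restores $z$ at every left vertex outside $X$. The second restores it at every right vertex outside $Y$. Each right vertex outside $Y$ has a neighbor outside $X$, so its outputs read at least one edge outside $E$. This proves part 3, including that the certificates are nonempty.

Finally, suppose distinct codewords differ on a set $E$ with $|E|\le\alpha n$. By part 3 their images under $F_1$ differ in at most $|E|/2$ places. This is impossible because $F_1$ is an isometry on $\mathcal K$, and part 4 follows. ∎

**The MDP.** Define the absolute constants

$$J=m3^w,\qquad \sigma=\frac1{8J},\qquad \eta=\sigma^{m+3},\qquad g=\tfrac12(\eta/2)^{m+1},\qquad \delta=g/8 .$$

They satisfy $J\eta\le1/4$ and

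$$2wJ\eta\le2J^2\eta=\sigma^{m+1}/32\le2^{-m-1}. \tag{7}$$

There are three terminal states $\omega_0,\omega_1,\omega_\perp$. The rewards are $r_b=-\Delta\mathbf 1_{\omega_b}$ for $b\in\{0,1\}$. All other states are called *cells*.

Each cell-action pair $(s,a)$ has two costs $c_0(s,a),c_1(s,a)\in[0,1]$ and at most $J$ successor cells. It moves to each successor with probability $\eta/\gamma$, to $\omega_b$ with probability $c_b(s,a)/(8\gamma)$, and otherwise to $\omega_\perp$. These are valid probabilities because $\gamma\ge1/2$.

The cells are grouped into $n$ *sites*. Unspecified costs are zero, and unspecified successor sets are empty. Site $i$ contains the following cells.

- **Two literal cells** $(i,0)$ and $(i,1)$. At $(i,\beta)$, action $a$ has costs
$$c_0=\mathbf 1[a=\beta],\qquad c_1=\eta\sigma^{m+1}\mathbf 1[a=1].$$
Its successors are the last cells of all chains in site $i$ whose certificates have value $1-a$.

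- **A chain of $u$ cells**, numbered $1,\dots,u$, for each $u\le m$ and each certificate $t$ for $(u,i)$. Under action 0, the successors of cell 1 are the literal cells $(i',t_{i'})$ for $i'$ in the domain of $t$, and the successor of cell $j\ge2$ is cell $j-1$. Action 1 at cell $j$ has costs
$$c_0=\begin{cases}\eta(|t|-\tfrac12),&j=1,\\ (\eta/2)^j,&j\ge2,\end{cases}\qquad c_1=\sigma^u\mathbf 1[j=u].$$

A site has at most $J$ chains and at most $mJ+2$ cells. Action 1 at chain cell $j$ always has $c_0\ge(\eta/2)^j$.

For a policy $\pi$, possibly deterministic at some cells, define the unregularized cost-to-go by

$$C_b^\pi(s,a)=c_b(s,a)+\eta\sum_{s'\in\mathrm{succ}(s,a)}C_b^\pi(s'),\qquad C_b^\pi(s)=\mathbb E_{a\sim\pi}\,C_b^\pi(s,a).$$

These quantities lie in $[0,2]$. In particular, the successor term is at most $2J\eta$.

A cell *holds* $a$ under $\pi$ if it plays $a$ with probability at least $1-\delta$. Let $\bar\pi$ be obtained from $\pi$ by making all such cells deterministic. Put $\lambda=\kappa/8$. In a step from $\pi$ to $\pi'$ under reward $b$, a cell $s$ is *faulty* if

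$$\mathrm{KL}(\pi'\|B_b\pi)(s)>\lambda g\delta/4 .$$

We assume from now on that $C_\star\ge32/(g\delta)$.

**Lemma D.2.** *If $s$ is not faulty and $C_b^{\bar\pi}(s,1-a)-C_b^{\bar\pi}(s,a)\ge g$, then $s$ holds $a$ under $\pi'$.*

*Proof.* Let $M=\max_s|C_b^\pi(s)-C_b^{\bar\pi}(s)|$. The recursion gives $M\le2\delta+M/4$. So the action costs under $\pi$ and $\bar\pi$ differ by at most $M/4\le g/8$.

At every cell,

$$Q_b^\pi=-\lambda C_b^\pi-R,\qquad R=\gamma PG^\pi\mathrm{KL}(\pi\|\nu)\ge0 .$$

If $\pi$ is uniform at terminal states, then $R\le\log2\sum_{t\ge1}(J\eta)^t\le1=8\lambda/\kappa$. For unrestricted policies, $R\le1/(1-\gamma)=8\lambda/\Delta$. In both cases of Theorem 4.3, therefore, $R\le8\lambda/C_\star\le\lambda g/4$.

It follows that $Q_b^\pi(s,a)-Q_b^\pi(s,1-a)\ge\lambda g/2$. So $B_b\pi$ plays $1-a$ with probability at most $e^{-\lambda g/2}$. If $\pi'$ plays $1-a$ with probability $p$, then

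$$p\lambda g/2-\log2\le\mathrm{KL}(\pi'\|B_b\pi)(s)\le\lambda g\delta/4 .$$

Since $\lambda g\delta/4\ge1$, this gives $p\le\delta$. ∎

For $1\le u\le m+1$, a *$u$-block* is a sequence of policies $\pi^0,\dots,\pi^{u+1}$ in which the first $u$ steps use reward 0 and the last uses reward 1. Site $i$ is *clean* if no cell of any site in $\{i\}\cup N_i$ is faulty during the block. A policy *stores $z$ outside $E$* if both literal cells of each site $i\notin E$ hold $z_i$.

**Lemma D.3.** *Let site $i$ be clean in a $u$-block.*

1. *If $u=m+1$, then both its literal cells hold $0$ under $\pi^{u+1}$.*
2. *Suppose $u\le m$, $\pi^0$ stores $z$ outside $E$, and $z|_{N_i\setminus E}$ is a certificate for $(u,i)$. Then both its literal cells hold $F_u(z)_i$ under $\pi^{u+1}$.*

*Proof.* Every cost below is a cost-to-go under the rounded policy before the step in question. Every gap that we exhibit is at least $g$, so Lemma D.2 applies. Chains are those of site $i$.

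*(a) Reward 0 switches the literals off.* Call $(i',\beta)$ *off* if it holds $1-\beta$. Under reward 0, action $\beta$ costs between $1$ and $1+2J\eta$, while action $1-\beta$ costs at most $2J\eta$. Hence all literals of sites in $N_i$ are off after each of the steps $1,\dots,u$.

*(b) Chains clear one cell per step.* Suppose those literals are off and cells $1,\dots,j-1$ of a chain hold 0. Under reward 0, action 0 at cell $j$ costs at most

$$\eta^j\cdot2wJ\eta\le\tfrac12(\eta/2)^j$$

by (7). Action 1 costs at least $(\eta/2)^j$. So cell $j$ holds 0 after the step. By (a) and induction, after step $v\le u$ all chain cells with index less than $v$ hold 0.

*(c) Proof of part 1.* If $u=m+1$, then by (b) all chain cells hold 0 before the last step. Each then costs at most $2J\eta$ under reward 1. At a literal cell of site $i$, action 0 costs at most $2J^2\eta^2=\eta\sigma^{m+1}/32$, while action 1 costs at least $\eta\sigma^{m+1}$. This proves part 1.

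*(d) Chains carry the certificates.* Now assume the hypotheses of part 2. Call a certificate $t$ for $(u,i)$ *confirmed* if its domain avoids $E$ and it agrees with $z$. Call it *refuted* if it disagrees with $z$ somewhere outside $E$. We claim that after step $v\le u$, cell $v$ of its chain holds 1 if $t$ is confirmed and 0 if $t$ is refuted.

For $v=1$, action 1 costs $\eta(|t|-\frac12)$. Action 0 costs at least $\eta|t|$ if $t$ is confirmed. It costs at most $\eta(|t|-1+2wJ\eta)\le\eta(|t|-\frac34)$ if $t$ is refuted.

Let $v\ge2$. If $t$ is confirmed, then cell $v-1$ holds 1. Action 0 at cell $v$ then costs at least $\eta(\eta/2)^{v-1}$, which is twice the cost of action 1. If $t$ is refuted, then the literals are off and cells $1,\dots,v-1$ hold 0, so (b) applies. This proves the claim.

*(e) Reward 1 reads the result.* Let $a=F_u(z)_i$, and consider either literal cell of site $i$. The certificate $z|_{N_i\setminus E}$ is confirmed and has value $a$. Its last cell holds 1, so action $1-a$ costs at least $\eta\sigma^u$.

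The successors of action $a$ are the last cells of chains with value $1-a$.

- If the chain is shorter than $u$, its last cell holds 0 by (b).
- If it has length $u$, its certificate is refuted. Otherwise that certificate and $z|_{N_i\setminus E}$ would have a common extension despite having different values. So its last cell holds 0 by (d).
- If it is longer than $u$, its last cell costs at most $\sigma^{u+1}+2J\eta$, whatever it plays.

Therefore action $a$ costs at most

$$\eta\big(\sigma^{m+1}+J\sigma^{u+1}+2J^2\eta\big)\le\eta\sigma^u/2 .$$

This proves part 2. ∎

### D.2 Proof of Theorem 4.3

Choose the largest $n$ allowed by Lemma D.1 with $(mJ+5)n\le S$. It exists if $C_\star$ is large enough, and

$$S\le3^8(mJ+5)n. \tag{8}$$

Build the MDP above. Add cells with no costs and no successors until there are exactly $S$ states.

Let $\Pi$ be $c_\star\kappa$-realizable on average. From any member of $\Pi$, we can run any block inside $\Pi$ by choosing each next policy as in Definition 2.1. By Markov's inequality, each step has at most $32c_\star S/(g\delta)$ faulty cells. A block has at most $m+2$ steps, and each faulty cell makes at most $w+1$ sites unclean. By (8), if the absolute constant $c_\star$ is small enough, every such block has at most $\alpha n/8$ unclean sites.

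Say that a policy *represents* $z\in\mathcal K$ if it stores $z$ outside a set of size at most $\alpha n/4$. By Lemma D.3(1), an $(m+1)$-block from any member of $\Pi$ ends at a member representing $0$.

Suppose a member represents $z$, with exceptional set $E$. By Lemmas D.1(3) and D.3(2), a $u$-block with $u\le m$ ends at a member that stores $F_u(z)$ outside a set of size at most

$$|E|/2+\alpha n/8\le\alpha n/4 .$$

That member represents $F_u(z)$. By Lemma D.1(2), every codeword is therefore represented in $\Pi$.

Distinct codewords differ in more than $\alpha n$ coordinates. Their representatives thus hold opposite actions at both literal cells of at least $\alpha n/2$ sites. At each such cell the total variation distance is at least $1-2\delta\ge1/2$.

We have found at least $2^{n/2}$ members of $\Pi$ whose pairwise state-averaged distances are at least $\alpha n/(2S)$. By (8), the theorem follows after decreasing $c_\star$ if necessary. ∎

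**Remark D.4.** The order $\tau(1-\gamma)$ of the increments in Theorem 3.1 is also optimal. Exact iterates have no faulty cells. Starting from $\pi_0^*$, take two histories that lead to different codewords, and pad the shorter one at its start with $r_0$. Then continue both with the same 1-blocks forever. Since $F_1$ permutes $\mathcal K$, the two policies are a constant distance apart at the end of every block.
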